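# $P$(Expression | Four operators): Limits of exact calculation for the standard grammar of arithmetic expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symbolic regression, the probability of an expression is the total probability of all strings that define the same parametric family of functions. Primožič, Todorovski and Petković asked for an algorithm that calculates it for a grammar with the four arithmetic operators and generic constants. We show that no exact algorithm exists for the standard such grammar. For every fixed choice of positive rule probabilities, it is undecidable whether two expressions are equally probable, even if both are polynomials in one variable. This holds although equivalence of strings is decidable and, for rational rule probabilities, the probabilities of expressions can be approximated. We then give a syntactic condition under which exact calculation is possible for every grammar, with all four operators nested to any depth.

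## 1. Introduction

A probabilistic context-free grammar (PCFG) specifies a language and a way of sampling from it. In symbolic regression, the sampled strings are candidate right-hand sides of equations, and their generic constants are then fitted to data [2]. Many strings describe the same candidate. For instance, $\mathtt c\cdot(\mathtt x+\mathtt x)$ and $\mathtt x\cdot\mathtt c$ both describe the multiples of $x$. The prior probability of a candidate is thus a sum over a usually infinite class of strings.

Primožič, Todorovski and Petković [1] formalized these classes, called them *expressions*, and calculated their probabilities for particular linear, polynomial and rational grammars. They also proved that no algorithm handles all grammars. That proof varies the grammar and relies on Richardson's theorem [3], by which equivalence is undecidable in the presence of $\sin$, $\exp$ and absolute value. They asked how far the universal grammar must be restricted for an algorithm to exist, and singled out the case of four operators and generic constants. Equivalence is decidable in that case, so Richardson's obstacle disappears.

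This article makes three contributions, using the definition of expressions from [1]. The first and main one is a negative answer for the standard four-operator grammar: equality of the probabilities of two expressions is undecidable, whichever positive rule probabilities are fixed. The second is the simpler observation that approximation remains possible, which makes the comparison problem $\Pi^0_1$-complete. The third is an exact algorithm for all grammars in whose strings every summand and numerator contains a generic constant and every denominator has an additive one. This class contains all the grammars solved in [1].

Related undecidability results, on distances between PCFGs [4] and on syntax-guided synthesis [5], take grammars as input. Our grammar is fixed and derives every well-formed formula, so we must control all the ways of writing a given expression. For this we use the tests by partial derivatives that Shpilka and Volkovich developed for read-once formulas and multilinear factorization [6, 7]. Our exact algorithm ends with the known reduction of regular properties of PCFGs to polynomial equations [8, 9]. Its new ingredient is a proof that the expressions in question are regular tree languages.

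Section 2 recalls what we need about PCFGs, and Section 3 defines the standard grammar and its expressions. Section 4 presents the results, and Section 5 concludes. Two structural lemmas are proved in the appendices.

## 2. Probabilistic context-free grammars

A PCFG $G$ has a probability distribution on the rules of each non-terminal. The probability of a parse tree is the product of the probabilities of the rules used in it. The probability $P(w)$ of a string $w$ in the language $L(G)$ is the sum over its parse trees. We do not assume that derivations terminate with probability one.

We use Tarski's theorem [10]: the first-order theory of the ordered field $\mathbb R$ has effective quantifier elimination. In particular, it is decidable, and a real number defined by a formula with rational coefficients is algebraic. Its minimal polynomial and an isolating interval can be computed, which is what we mean by *computing an algebraic number*.

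The following lemma is a form of the construction in [8, 9].

**Lemma 2.1.** *Let $G$ be a PCFG with rational probabilities. Suppose that every terminal string $w$ has a computable type $\theta(w)$, and that $\theta(uv)$ is determined by $\theta(u)$ and $\theta(v)$. Suppose also that each non-terminal occurring in a parse tree derives strings of only finitely many types. Then the probability of deriving a string of a given type is an algebraic number, and it can be computed.*

*Proof.* Discard the non-terminals that occur in no parse tree. Find all pairs $(B,t)$ such that $B$ derives a string of type $t$, by applying the rules to representatives until no new pair appears. Let $z_{B,t}$ be the probability that $B$ derives a string of type $t$.

Conditioning on the first rule gives a finite system $z=\Pi(z)$ of polynomial equations with non-negative rational coefficients. The $i$-th iterate of $\Pi$ at $0$ counts the trees of height at most $i$. Hence $(z_{B,t})$ is the least non-negative solution, which is first-order definable. ∎

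## 3. Grammars generating arithmetic expressions

The *standard grammar* $U_n$ has start symbol $E$ and rules

$$
\begin{aligned}
E&\to E+F\mid E-F\mid F, &\qquad T&\to (E)\mid \mathtt c\mid V,\\
F&\to F\cdot T\mid F/T\mid T, & V&\to \mathtt x_1\mid\dots\mid \mathtt x_n .
\end{aligned}
$$

It is the four-operator part of the universal grammar of [2]. Its rule probabilities are *admissible* if they are all positive, except possibly those of subtraction, division and $\mathtt x_2,\dots,\mathtt x_n$.

We call the strings of $U_n$ *arithmetic*. Each has a unique parse tree. It also has an *operator tree*, whose leaves are variables or $\mathtt c$ and whose internal nodes are binary operators. Nodes and subtrees refer to the operator tree unless stated otherwise.

**Definition 3.1** (following [1]). Assign an independent real value to each occurrence of $\mathtt c$ in $w$. The result is a partial function on $\mathbb R^n$, defined wherever evaluation involves no division by zero. The set $\Phi(w)$ of all these functions is the *family* of $w$. Write $v\sim w$ if $\Phi(v)=\Phi(w)$. The class $[w]$ is an *expression*, and
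$$P([w])=\sum_{v\sim w}P(v).$$

**Example 1.** We have $\mathtt c\cdot\mathtt x+\mathtt x\sim\mathtt c\cdot\mathtt x$. The strings $\mathtt x\cdot\mathtt x/\mathtt x$ and $\mathtt x$ are not equivalent, because their domains differ. Section 4.4 discusses the alternative convention.

**Lemma 3.2.** *Equivalence of arithmetic strings is decidable.*

*Proof.* The domain and the value of a string are first-order definable in terms of its variables and constants. The inclusion $\Phi(v)\subseteq\Phi(w)$ says that for all constants of $v$ there exist constants of $w$ giving the same domain and values. This is a first-order sentence over $\mathbb R$. ∎

## 4. Probability of generating an expression

### 4.1. Undecidability for the standard grammar

We reduce from Hilbert's tenth problem.

**Theorem 4.1** (Davis, Putnam, Robinson, Matiyasevich; see [11]). *For every recursively enumerable set $X\subseteq\mathbb N_0$ there is an integer polynomial $D$ such that $t\in X$ if and only if $D(t,t_1,\dots,t_l)=0$ is solvable in non-negative integers.*

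**Theorem 4.2.** *From a Diophantine equation one can compute strings $u,v$, built from $\mathtt c$, $\mathtt x_1$, $+$, $\cdot$ and parentheses, with the following property. For every $n\ge1$ and all admissible probabilities of $U_n$,*

- *$P([u])=P([v])$ if the equation has no solution in non-negative integers;*
- *$P([u])>P([v])$ if it has one.*

*Hence, for each fixed choice of admissible probabilities, equality of the probabilities of two expressions is undecidable.*

So no algorithm can return $P([w])$ as a rational number, as an algebraic number, or in any other notation with decidable equality.

The strings will have the shapes $(\mathcal A\mathcal B+\mathcal V)\mathcal D$ and $(\mathcal A\mathcal D+\mathcal V)\mathcal B$, where $\mathcal V$ is a linear space. Exchanging two subtrees matches the ordinary ways of writing them. A solution of the equation gives an additional way of writing the product $\mathcal A\mathcal B$ modulo $\mathcal V$, and this way has no partner.

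#### 4.1.1. Construction of the two expressions

We first pass to quadratic equations in the usual way. Replace each unknown by a sum of four squares. Write the equation as $D^+=D^-$, where both sides are nonzero polynomials in these squares with non-negative coefficients. Evaluate both sides from the unknowns and $m_0=1$ by additions and multiplications, with a new unknown for each step. The steps and the final comparison become equations of the forms
$$m_0(m_i+m_j-m_l)=0,\qquad m_im_j-m_0m_l=0,\qquad m_0(m_i-m_j)=0.$$

We obtain a finite set $\mathcal Q$ of integer quadratic forms in $\mathbf m=(m_0,\dots,m_k)$, with $k\geq1$. From now on, a *solution* is a common integer zero of these forms with $m_0=1$. A solution exists exactly when the original equation is solvable, and in that case a non-negative one exists.

Consider the auxiliary ring
$$A=\mathbb R[b_1,z_0,a_0,a_1,b_0,d_0,d_1,\omega,y_0,\dots,y_k,z_1,\dots,z_k].$$
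Let $\kappa:A\to\mathbb R[x_1]$ be the Kronecker substitution that sends the listed indeterminates to $x_1,x_1^3,x_1^9,\dots$. Call a polynomial *small* if it has degree at most two in each of them. Distinct small monomials have distinct images. Thus an identity between small polynomials holds as soon as it holds after applying $\kappa$. We refer to this as *lifting*.

Write each $Q\in\mathcal Q$ as $\sum_{i,j}Q_{ij}m_im_j$ with integers $Q_{ij}$. The form prescribes only the sum $Q_{01}+Q_{10}$, so we may choose $Q_{10}=-Q(1,\dots,1)$. Define the real vector space
$$
\mathcal W=\Big\{\sum_i r_{0i}(y_i+z_i)+\sum_{i,j}r_{ij}y_iz_j\ :\ \sum_{i,j}Q_{ij}r_{ij}=0\text{ for all }Q\in\mathcal Q\Big\}.
$$
Write $\langle\mathbf m,y\rangle=\sum_i m_iy_i$. Comparing coefficients gives two properties, for real scalars and vectors:

$$(\lambda+\langle\mathbf l,y\rangle)(\mu+\langle\mathbf m,z\rangle)-\lambda\mu\in\mathcal W\ \Longrightarrow\ \mu\mathbf l=\lambda\mathbf m,\tag{1}$$

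$$(1+\langle\mathbf m,y\rangle)(1+\langle\mathbf m,z\rangle)-1\in\mathcal W\iff \mathbf m=0,\ \text{ or }\ m_0=1\text{ and all }Q(\mathbf m)=0.\tag{2}$$

Let $\mathcal Y$ and $\mathcal Z$ be the spaces of linear forms in the $y_i$ and in the $z_i$. Let $\mathcal V$ be the direct sum of the spaces (row label)·(column label)·(entry) in Table 1.

| | $1$ | $b_0$ | $b_1$ | $d_0$ | $d_1$ |
|---|---|---|---|---|---|
| $1$ | $0$ | $0$ | $\mathcal Z$ | $0$ | $0$ |
| $a_0$ | $\mathcal Y$ | $\mathcal Y+\mathbb R\omega$ | $\mathcal W$ | $0$ | $0$ |
| $a_1$ | $\mathcal Y$ | $\mathcal Y$ | $\mathcal W$ | $0$ | $0$ |

*Table 1: The components of $\mathcal V$.*

With $t,t'$ ranging over $\mathbb R$, put
$$
\begin{aligned}
\mathcal A_{\mathbf m}&=\{t+(a_0+t'a_1)(1+\langle\mathbf m,y\rangle)\},\\
\mathcal B_{\mathbf m}&=\{t+b_0+t'b_1(1+\langle\mathbf m,z\rangle)\},\\
\mathcal D&=\{t+d_0+t'd_1\},
\end{aligned}
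$$
and let $\mathcal A=\mathcal A_{\mathbf 0}$ and $\mathcal B=\mathcal B_{\mathbf 0}$. Sums and products of sets are taken elementwise. If $\mathbf m$ is a solution, then
$$\mathcal A_{\mathbf m}\mathcal B_{\mathbf m}+\mathcal V=\mathcal A\mathcal B+\mathcal V.\tag{3}$$
Indeed, the products with parameters $(t,t')$ and $(r,r')$ on the two sides differ by
$$
tr'b_1\langle\mathbf m,z\rangle+(a_0+t'a_1)\Big((r+b_0)\langle\mathbf m,y\rangle+r'b_1\big((1+\langle\mathbf m,y\rangle)(1+\langle\mathbf m,z\rangle)-1\big)\Big),
$$
which lies in $\mathcal V$ by (2).

We now write these sets as strings. Below, each $M$ stands for some non-empty sum of positive powers of $\mathtt x_1$, written with $+$ and $\cdot$. For non-negative integer $\mathbf m$, the sets $\kappa\mathcal A_{\mathbf m}$, $\kappa\mathcal B_{\mathbf m}$ and $\kappa\mathcal D$ are the families of strings $w_{\mathcal A_{\mathbf m}}$, $w_{\mathcal B_{\mathbf m}}$ and $w_{\mathcal D}$ of the form $\mathtt c+\mathtt c\cdot(M)+M$.

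By the choice of $Q_{10}$, the space $\mathcal W$ contains the element with $r_{10}=2$ and all other $r_{ij}=1$. Adding large multiples of it to an integer basis shows that $\mathcal W$ is spanned by polynomials with non-negative integer coefficients. The same then holds for $\mathcal V$. Hence $\kappa\mathcal V$ is the family of a computable string $w_{\mathcal V}=\mathtt c\cdot(M)+\dots+\mathtt c\cdot(M)$. Finally, set
$$
\begin{aligned}
u_{\mathbf m}&=\big((w_{\mathcal A_{\mathbf m}})\cdot(w_{\mathcal B_{\mathbf m}})+w_{\mathcal V}\big)\cdot(w_{\mathcal D}),\qquad u=u_{\mathbf 0},\\
v&=\big((w_{\mathcal A})\cdot(w_{\mathcal D})+w_{\mathcal V}\big)\cdot(w_{\mathcal B}).
\end{aligned}
$$

#### 4.1.2. Comparison of the probabilities

**Definition 4.1.** Let $(\mathcal E,\mathcal E')$ be $(\mathcal B,\mathcal D)$ or $(\mathcal D,\mathcal B)$. A *frame of type* $(\mathcal E,\mathcal E')$ in a division-free string is a triple of disjoint subtrees $s_1,s_2,s_3$ such that:

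1. $s_1$ and $s_2$ are the operands of a product node, and $s_3$ is an operand of a product whose other operand contains that node;
2. when the $s_i$ are replaced by indeterminates $Z_i$, the tree computes $\pm(\pm Z_1Z_2+h)Z_3$, where $h$ is free of the $Z_i$ and ranges over exactly $\kappa\mathcal V$ as the constants vary;
3. the families of $s_1,s_2,s_3$ are $\pm\kappa\mathcal A$, $\pm\kappa\mathcal E$, $\pm\kappa\mathcal E'$;
4. the product of these five signs is $+1$.

Since $\mathcal V=-\mathcal V$, a string with such a frame has family $\kappa((\mathcal A\mathcal E+\mathcal V)\mathcal E')$. It is therefore equivalent to $u$ or to $v$, according to the type. The following lemma, proved in Appendix A, describes when the converse holds.

**Lemma 4.3.**

*(a) A string has at most one frame. In a frame, the roots of $s_2$ and $s_3$ are sums or differences.*

*(b) Every string equivalent to $v$ has a frame of type $(\mathcal D,\mathcal B)$.*

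*(c) If there is no solution, every string equivalent to $u$ has a frame of type $(\mathcal B,\mathcal D)$.*

*Proof of Theorem 4.2.* Take a string with a frame. By (a), $s_2$ and $s_3$ are sums or differences that occur as operands of products. So each of them, with all its enclosing parentheses, is derived from a symbol $T$.

Exchange these two $T$-subtrees of the parse tree. The new parse tree uses every rule equally often, so it has the same probability. Its string has a frame of the opposite type. Because frames are unique, repeating the operation restores the original string. Thus the strings with frames of the two types have the same total probability.

By (b), this total is $P([v])$. Consequently,
$$P([u])-P([v])=\sum_{s\sim u,\ s\text{ has no frame}}P(s).\tag{4}$$
If there is no solution, the sum is empty by (c).

Otherwise, take a non-negative solution $\mathbf m$. Then $u_{\mathbf m}\sim u$ by (3), and $P(u_{\mathbf m})>0$ by admissibility. Only two product nodes of $u_{\mathbf m}$ have constants in both operands, so a frame would have $w_{\mathcal B_{\mathbf m}}$ as $s_1$ or $s_2$. But $m_0=1$, so members of $\mathcal B_{\mathbf m}$ contain the monomial $b_1z_0$, which does not occur in $\mathcal A$, $\mathcal B$ or $\mathcal D$. Hence $u_{\mathbf m}$ has no frame, and (4) is positive. ∎

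The construction also strengthens the undecidability theorem of [1]. One regular grammar and two operators suffice.

**Corollary.** *There is a fixed right-linear PCFG $G_0$, deriving arithmetic strings in $\mathtt c$, $\mathtt x_1$, $+$ and $\cdot$, for which $P([w])>0$ is undecidable.*

*Proof.* The strings
$$(\mathtt c+\mathtt c\cdot(M)+M)\cdot(\mathtt c+\mathtt c\cdot(\mathtt x_1^4+M)+M)+\mathtt c\cdot(M)+\dots+\mathtt c\cdot(M),$$
with independently chosen sums $M$, form a regular language. Let $G_0$ derive it with positive rule probabilities, and let $w=(w_{\mathcal A})\cdot(w_{\mathcal B})+w_{\mathcal V}$.

Since $\kappa(b_1z_0)=x_1^4$, a non-negative solution gives a string of $G_0$ equivalent to $w$, by (3). Conversely, apply Lemma A.3 to any such string. The product node in that lemma must be the product of the first two brackets. The monomial $x_1^4$ then forces $\mathbf m\neq0$, so $\mathbf m$ is a solution. ∎

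### 4.2. Approximation

**Theorem 4.4.** *Given a PCFG with rational probabilities that derives only arithmetic strings, an arithmetic string $w$, and a rational $\epsilon>0$, one can compute $P([w])$ to within $\epsilon$.*

*Proof.* Compute the total probability $Z$ of all parse trees by Lemma 2.1, with a constant type. Enumerate parse trees until their total probability exceeds $Z-\epsilon$. Using Lemma 3.2, add up the probabilities of those whose strings are equivalent to $w$. ∎

**Corollary.** *For $U_n$ with fixed rational admissible probabilities, the relation $P([u])=P([v])$ is $\Pi^0_1$-complete. No computable function from string lengths to positive rationals bounds the nonzero differences $|P([u])-P([v])|$ from below.*

*Proof.* Approximation eventually detects any nonzero difference, and Theorems 4.1 and 4.2 give hardness. A computable lower bound would make equality decidable. ∎

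### 4.3. Exact calculation for weighted grammars

The reduction stores integers in sums such as $\mathtt x+\mathtt x+\mathtt x$, whose terms contain no generic constant. We now consider strings in which such sums cannot occur.

**Definition 4.2.** An *offset* of a tree is a leaf $\mathtt c$ all of whose ancestors in that tree are $+$ or $-$ nodes. An arithmetic string is *weighted* if both operands of every $+$, $-$ and $/$ contain $\mathtt c$, and every denominator has an offset. A PCFG is *weighted* if all its strings are.

The linear, polynomial and rational grammars of [1] are weighted, once juxtaposition is written as multiplication. So is the grammar
$$S\to (S+S)\mid(S-S)\mid(S\cdot S)\mid (S/(S+\mathtt c))\mid\mathtt c\mid(\mathtt c\cdot\mathtt x_1)\mid\dots\mid(\mathtt c\cdot\mathtt x_n),$$
which nests all four operators freely.

**Theorem 4.5.** *For every weighted PCFG with rational probabilities and every arithmetic string $w$, the probability $P([w])$ is an algebraic number. It can be computed from the grammar and $w$.*

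The grammar may be ambiguous and may have null rules. The proof rests on the following lemma, proved in Appendix B.

**Lemma 4.6.** *From $w$ one can construct a finite deterministic bottom-up tree automaton that accepts exactly the operator trees of weighted strings equivalent to $w$.*

*Proof of Theorem 4.5.* We define types for Lemma 2.1. Replace each variable and each $\mathtt c$ by its state in the tree automaton. A parenthesis-free word of states and operators can be evaluated by a finite word automaton, which remembers the current sum, the current product and the pending operators. Let $\mathcal M$ be its finite transition monoid. Ill-formed words evaluate to an error state.

In an arbitrary string, evaluate the matched parentheses from the inside out. Then replace each remaining parenthesis-free segment by its element of $\mathcal M$. The result, a sequence of elements of $\mathcal M$ separated by unmatched parentheses, is the type of the string. The types of two strings determine the type of their concatenation. The type of an arithmetic string determines whether the tree automaton accepts it.

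Suppose a non-terminal $B$ occurs in a parse tree. Fix terminal strings $w_1,w_2$ such that the start symbol derives $w_1Bw_2$. Every string derived from $B$ then has at most $|w_1|+|w_2|$ unmatched parentheses. So it has one of finitely many types, and Lemma 2.1 applies. ∎

**Example 2.** Give probability $1/4$ to each rule of $S\to(S+S)\mid(S\cdot S)\mid\mathtt c\mid(\mathtt c\cdot\mathtt x)$. Then $p=P([\mathtt c])$ and $q=P([\mathtt c\cdot\mathtt x])$ form the least non-negative solution of
$$4p=1+2p^2,\qquad 4q=1+q^2+2pq.$$
Thus $p=1-\sqrt2/2$, and $q\approx0.324$ is the smaller root of $q^2-(2+\sqrt2)q+1$.

### 4.4. A note on removable singularities

One could depart from Definition 3.1 and identify rational functions that agree on a dense open set, so that $\mathtt x\cdot\mathtt x/\mathtt x\sim\mathtt x$. This does not change equivalence between division-free strings. Theorem 4.2 therefore remains true when division has probability zero, which still excludes an exact algorithm for $U_n$ that accepts arbitrary rule probabilities.

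There is also a fixed grammar that gives every arithmetic string in two variables positive probability, and for which comparison is undecidable under both conventions. Choose with equal probability between $G_0$ and a copy of $U_2$ with positive rule probabilities and equiprobable variables. Let $w$ be the string from the corollary in Section 4.1, and obtain $w'$ by replacing $\mathtt x_1$ with $\mathtt x_2$. By symmetry, $P([w])-P([w'])$ is half the probability of $[w]$ under $G_0$.

Our proof does not cover $U_n$ itself when division has positive probability and this alternative convention is used.

## 5. Conclusion

Restricting the universal grammar to four operators and generic constants makes equivalence decidable and probabilities approximable. It does not make them exactly calculable, and neither does a further restriction to addition, multiplication and one variable. A restriction on the placement of constants does: every weighted grammar with rational rule probabilities has computable algebraic expression probabilities.

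Two questions remain. The first is the case left open in Section 4.4. The second is efficiency, since both of our algorithms use quantifier elimination and we give no practical bound on their running time.

## Appendix A. Strings equivalent to $u$ and $v$

Number the occurrences of $\mathtt c$ in a division-free string $s$. The string computes a polynomial $\hat s\in\mathbb Z[x,c]$, where $x=(x_1,\dots,x_n)$ and $c=(c_1,c_2,\dots)$. This polynomial is *multi-affine*, meaning that it has degree at most one in each $c_p$. It vanishes at $x=0$, $c=0$.

The *values* of a polynomial are its specializations at real $c$. A constant is *essential* if the polynomial depends on it. We write $\partial_p$ for $\partial/\partial c_p$, and use three elementary facts.

- The factors of a nonzero multi-affine polynomial are multi-affine and have disjoint sets of essential constants.
- The coefficients of a polynomial in $c$ lie in the span of its values. So if all values of $\hat s$ are images of small polynomials, then $\hat s=\kappa(H)$ for a unique small, multi-affine $H\in A[c]$.
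- If the subtree at a node is replaced by an indeterminate $Z$, the tree computes $gZ+h$, where $g,h\in\mathbb Z[x,c]$ involve only constants outside that subtree. We call $(g,h)$ the *context* of the node.

A bar denotes the substitution of $0$ for $\omega$ and for all $y_i$ and $z_i$. It annihilates $\mathcal V$.

Let $\mathcal E$ be $\mathcal B$ or $\mathcal D$, and let $(e_0,e_1)$ be $(b_0,b_1)$ or $(d_0,d_1)$ accordingly. If the set of values of $H\in A[c]$ is $\mathcal A\mathcal E+\mathcal V$, then
$$\bar H=\alpha\beta,\qquad \alpha=a_0+\tau_1+\tau_2a_1,\qquad \beta=e_0+\tau_3+\tau_4e_1.\tag{A.1}$$
Here the $\tau_i\in\mathbb R[c]$ are the coefficients of $e_0$, $a_1e_0$, $a_0$ and $a_0e_1$ in $\bar H$, and together they take every value in $\mathbb R^4$. Such an $H$ has degree at most one in each indeterminate of $A$. Products of two of its derivatives or specializations are therefore small.

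**Lemma A.1.** *Let $C_1,C_2$ be disjoint non-empty sets of constants with $\partial_p\partial_q\hat s\ne0$ for all $c_p\in C_1$ and $c_q\in C_2$. Then the lowest common ancestor of $C_1\cup C_2$ is a product node, and some such pair $c_p,c_q$ lies in different operands.*

*Proof.* If no pair were separated, all of $C_1\cup C_2$ would lie in one operand. A pair separated by a sum or a difference has $\partial_p\partial_q\hat s=0$. ∎

**Lemma A.2.** *If $H\in A[c]$ is multi-affine and its set of values is $\mathcal E$ or $\mathcal A\mathcal E+\mathcal V$, then $\kappa(H)$ is irreducible in $\mathbb R[x,c]$.*

*Proof.* We first show that $H$ is irreducible in $A[c]$. In the first case, it is monic of degree one in $e_0$.

In the second case, it has degree one in $\omega$, with coefficient $\lambda a_0b_0$ for some nonzero $\lambda\in\mathbb R[c]$. In any factorization, one factor is free of $\omega$ and so divides $\lambda a_0b_0$. This factor is unchanged by the bar, so it also divides $\alpha\beta$. The primes $\alpha$ and $\beta$ involve $a_1$ and $e_1$, so neither divides $\lambda a_0b_0$. Hence the factor is a unit.

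Now let $\kappa(H)=f_1f_2$, and suppose that both factors have essential constants. Split $c=(c',c'')$ accordingly, and choose a real point $(t',t'')$ with $H(t',t'')\ne0$. By lifting,
$$H(c',c'')\,H(t',t'')=H(c',t'')\,H(t',c'').$$
The prime $H$ must divide one of the two nonzero factors on the right. This is impossible, because $H$ depends on both groups of constants.

So one $f_i$ lies in $\mathbb R[x]$. It divides all values of $\kappa(H)$. Their span contains $1$, so $f_i$ is a unit. ∎

The next lemma extracts a solution from an arbitrary way of writing the inner sum.

**Lemma A.3.** *Let $s$ be division-free with $\Phi(s)=\varepsilon\,\kappa(\mathcal A\mathcal E+\mathcal V)$, where $\varepsilon=\pm1$. Write $\varepsilon\hat s=\kappa(H)$, and define the $\tau_i$ by (A.1). Then $s$ has a product node with context $(\pm1,h)$ and operands $s_1,s_2$ such that*
$$
\begin{aligned}
\hat s_1&=\pm\kappa\big(\tau_1+(a_0+\tau_2a_1)(1+\langle\mathbf m,y\rangle)\big),\\
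\hat s_2&=\pm\kappa\big(\tau_3+e_0+\tau_4e_1(1+\langle\mathbf m,z\rangle)\big).
\end{aligned}\tag{A.2}
$$
*The three signs have product $\varepsilon$. Either $\mathbf m=0$, or $\mathcal E=\mathcal B$ and $\mathbf m$ is a solution. If $\mathbf m=0$, the set of values of $h$ is $\kappa\mathcal V$.*

*Proof.* **Step 1: the product node.** Let $C_1$ and $C_2$ be the sets of essential constants of $\alpha$ and $\beta$. They are non-empty and disjoint. For $c_p\in C_1$ and $c_q\in C_2$, we have $\partial_p\partial_q\bar H=\partial_p\alpha\,\partial_q\beta\ne0$. By Lemma A.1, the lowest common ancestor of $C_1\cup C_2$ is a product node. With $(g,h)$ its context,
$$\hat s=g\hat s_1\hat s_2+h.$$

Suppose that one operand contains both some $c_q\in C_1$ and some $c_r\in C_2$. The other contains some $c_p\in C_1\cup C_2$. Assume $c_p\in C_1$; the other case is symmetric. The displayed form of $\hat s$ gives
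$$\partial_p\partial_q\hat s\cdot\partial_r\hat s=\partial_p\partial_r\hat s\cdot\partial_q\hat s.$$
Lift this identity, apply the bar, and cancel $\beta\,\partial_r\beta$. We obtain
$$\alpha\,\partial_p\partial_q\alpha=\partial_p\alpha\,\partial_q\alpha.$$
The right side is nonzero and free of $a_0$, while the left side is zero or involves $a_0$. This is a contradiction. We may therefore name the operands so that $C_i$ lies in $s_i$.

**Step 2: a bilinear condition.** Fix real values of the constants outside the node. Let $\gamma,\eta\in\mathbb R[x]$ be the resulting values of $\varepsilon g$ and $\varepsilon h$. Let $L_1$ be the real span of the values of the pair $(\hat s_1,\alpha)$, and $L_2$ that of $(\hat s_2,\beta)$. Write their elements as $(\varphi,\rho)$ and $(\psi,\sigma)$, where
$$\rho=\rho_*+\rho_0a_0+\rho_1a_1,\qquad\sigma=\sigma_*+\sigma_0e_0+\sigma_1e_1.$$
All real coefficient triples occur.

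The bilinear expression $\gamma\varphi\psi+\rho_0\sigma_0\eta-\kappa(\rho\sigma)$ lies in $\kappa\mathcal V$ on the spanning pairs, where $\rho_0=\sigma_0=1$. It therefore lies in $\kappa\mathcal V$ on all of $L_1\times L_2$. In particular,
$$\gamma\varphi\psi\in\kappa(\rho\sigma+\mathcal V)\qquad\text{whenever }\rho_0\sigma_0=0.\tag{A.3}$$
Fix elements $(\varphi^\circ,1),(\varphi^\bullet,a_1)\in L_1$ and $(\psi^\circ,1),(\psi^\bullet,e_1)\in L_2$.

**Step 3: the first operand.** For $(\varphi,\rho)\in L_1$, condition (A.3) gives
$$\gamma\varphi\psi^\circ=\kappa(f),\qquad \gamma\varphi\psi^\bullet=\kappa(f'),\qquad f\in\rho+\mathcal V,\quad f'\in\rho e_1+\mathcal V.$$
By lifting, any two of the pairs $(f,f')$ have determinant zero. Since $A$ has unique factorization, there are fixed coprime $J,J'\in A$ such that each pair has the form
$$(f,f')=\tilde\varphi\cdot(J,J'),\qquad\tilde\varphi\in A.$$
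The case $\rho=1$ shows that $\bar J$ is a nonzero real number, which we normalize to $1$. Then the bar of $\tilde\varphi$ is always $\rho$, and $\bar J'=e_1$.

Both $f$ and $f'$ have total degree at most one in the group $a_0,a_1$, and also in the group $b_0,b_1,d_0,d_1$. As $J'$ involves $e_1$, every $\tilde\varphi$ is free of the second group. As $\tilde\varphi$ involves $a_1$ when $\rho=a_1$, both $J$ and $J'$ are free of the first group.

Write $\tilde\varphi=\varphi_*+\varphi_0a_0+\varphi_1a_1$. Let $J_*$ be the coefficient of $1$ in $J$, and $J'_1$ the coefficient of $e_1$ in $J'$, with respect to the second group. All these coefficients lie in $\mathbb R[\omega,y,z]$. We now read off the entries of Table 1.

- Entry $(1,1)$ for $f$ gives $\varphi_*J_*=\rho_*$. Taking $\rho=1$ shows that $J_*$ is real, so $J_*=1$. Thus $\varphi_*=\rho_*$ always.
- Entries $(a_i,1)$ for $f$ give $\varphi_i=\rho_i+\langle\mathbf l_i,y\rangle$ for real vectors $\mathbf l_i$.
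- Entry $(1,e_1)$ for $f'$, with $\rho=1$, gives $J'_1=1+\langle\mathbf m,z\rangle$ for a real vector $\mathbf m$. This vector is zero if $\mathcal E=\mathcal D$.
- Entries $(a_i,e_1)$ for $f'$ give $(\rho_i+\langle\mathbf l_i,y\rangle)(1+\langle\mathbf m,z\rangle)-\rho_i\in\mathcal W$.

By (1), $\mathbf l_i=\rho_i\mathbf m$. Taking $\rho=a_1$, we see that $\mathbf m$ satisfies the equivalent conditions in (2). We have shown that
$$\tilde\varphi=\rho_*+(\rho_0a_0+\rho_1a_1)(1+\langle\mathbf m,y\rangle).$$
For $\rho=1$ this gives $\gamma\varphi^\circ\psi^\circ=\kappa(J)\neq0$. Hence $\varphi=\varphi^\circ\kappa(\tilde\varphi)$ for every element of $L_1$.

**Step 4: the second operand.** For $(\psi,\sigma)\in L_2$, condition (A.3) gives $\gamma\varphi^\circ\psi=\kappa(\tilde\psi)$ with $\tilde\psi\in\sigma+\mathcal V$. Applying (A.3) to $\varphi^\bullet$ and lifting, we get
$$a_1(1+\langle\mathbf m,y\rangle)\tilde\psi\in a_1\sigma+\mathcal V.$$
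So $\tilde\psi$ is free of $a_0,a_1$, and the first row of Table 1 gives $\tilde\psi=\sigma+b_1\langle\mathbf l,z\rangle$.

Let $\mu$ be the coefficient of $b_1$ in $\sigma$. Entry $(a_1,b_1)$ and (1) give $\mathbf l=\mu\mathbf m$. For either choice of $\mathcal E$, therefore,
$$\tilde\psi=\sigma_*+\sigma_0e_0+\sigma_1e_1(1+\langle\mathbf m,z\rangle).$$
Taking $\sigma=1$ yields $\gamma\varphi^\circ\psi^\circ=1$. These three polynomials are thus real numbers, and $\psi=\psi^\circ\kappa(\tilde\psi)$.

**Step 5: integrality.** Applied to the spanning pairs, Steps 3 and 4 give (A.2) with the real factors $\varphi^\circ$ and $\psi^\circ$ in place of the signs. These factors are the coefficients of $\kappa(a_0)$ in $\hat s_1$ and of $\kappa(e_0)$ in $\hat s_2$. So they are integers, and they do not depend on the values fixed in Step 2.

It follows that $g$ is identically $\varepsilon/(\varphi^\circ\psi^\circ)$. Since $g$ has integer coefficients, all three numbers are $\pm1$, with product $\varepsilon$. Each $m_i$ is, up to sign, the coefficient of $\kappa(a_0y_i)$ in $\hat s_1$, so it is an integer. By (2), $\mathbf m$ is zero or a solution.

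Finally, if $\mathbf m=0$, then $\varepsilon h=\kappa(H-\bar H)$, whose set of values is $\kappa\mathcal V$. ∎

*Proof of Lemma 4.3.* We begin with (b) and (c). Let $\Phi(s)=\kappa((\mathcal A\mathcal E+\mathcal V)\mathcal E')$, and let $e'_0,e'_1$ be the indeterminates of $\mathcal E'$.

First, $s$ contains no division. Otherwise, a lowest division node has a division-free denominator, which vanishes at $x=0$, $c=0$. Then $\Phi(s)$ contains a function undefined at the origin, whereas all its members are total.

Write $\hat s=\kappa(\Gamma)$. In a member of $(\mathcal A\mathcal E+\mathcal V)\mathcal E'$, the factor from $\mathcal E'$ is recovered by applying the bar and taking the coefficient of $a_0e_0$. So both factors are uniquely determined.

Let $\beta'$ be the coefficient of $a_0e_0$ in $\bar\Gamma$. It is monic of degree one in $e'_0$. Division of $\Gamma$ by $\beta'$ leaves a remainder all of whose values vanish. Hence $\Gamma=H\beta'$ in $A[c]$. By uniqueness of the factors, the sets of values of $H$ and $\beta'$ are exactly $\mathcal A\mathcal E+\mathcal V$ and $\mathcal E'$.

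Apply Lemma A.1 to the essential constants of $H$ and of $\beta'$. We obtain a product node with operands $s',s''$ and context $(g,h)$, and a pair $c_p,c_q$ that it separates. Consider
$$\hat s\,\partial_p\partial_q\hat s-\partial_p\hat s\,\partial_q\hat s.$$
This is zero because $\hat s=\kappa(H)\kappa(\beta')$. It also equals $h\,\partial_p\partial_q\hat s$, because $\hat s=g\hat s'\hat s''+h$. Thus $h=0$, and
$$g\hat s'\hat s''=\kappa(H)\kappa(\beta').$$

The factors on the right are irreducible by Lemma A.2, and $\hat s',\hat s''$ are not units. So $g$ is real and, in a suitable order, $\hat s'=\lambda\kappa(H)$ and $\hat s''=\lambda'\kappa(\beta')$ with $g\lambda\lambda'=1$. The numbers $\lambda$ and $\lambda'$ are the coefficients of $\kappa(a_0e_0)$ in $\hat s'$ and of $\kappa(e'_0)$ in $\hat s''$. Hence $g,\lambda,\lambda'$ are integers, and all equal $\pm1$.

Now apply Lemma A.3 to $s'$. Under the hypothesis of (b) or (c), we have $\mathbf m=0$. The operands $s_1,s_2$ from that lemma, together with $s_3=s''$, form a frame of the required type.

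It remains to prove (a). Given a frame, write $\hat s_1=\pm\kappa(\alpha)$, $\hat s_2=\pm\kappa(\beta)$ and $\hat s_3=\pm\kappa(\beta')$, where $\alpha,\beta,\beta'$ take their values in $\mathcal A,\mathcal E,\mathcal E'$. Then $\bar\Gamma=\alpha\beta\beta'$. So the string determines these three factors and their non-empty sets of essential constants.

Two of these sets meet at the lower product node of the frame, and the third joins them at the upper one. Both nodes are thus determined as lowest common ancestors, and the $s_i$ are the operands containing the respective sets. This proves uniqueness.

The subtrees $s_2$ and $s_3$ have two-dimensional families, so they are not leaves. Their polynomials are irreducible by Lemma A.2. A product of two subtrees is a product of two polynomials that vanish at the origin, so neither root is a product. ∎

## Appendix B. Finite automata for weighted expressions

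Subtrees of weighted trees are weighted. A weighted tree without $\mathtt c$ is a monomial.

The family of a weighted tree with $\mathtt c$ is closed under multiplication by all real numbers. This follows by induction: scale both operands of a sum or difference, one factor containing $\mathtt c$ in a product, or the numerator of a quotient. Replacing $-$ by $+$ therefore changes no family of a weighted tree, and we make this replacement.

Set all variables equal to one indeterminate $\xi$. Define the formal numerator and denominator $(N_t,D_t)$ of a tree $t$ in $\mathbb Z[\xi,c]$. A leaf has denominator $1$. For a sum, a product and a quotient, take respectively
$$(N_1D_2+N_2D_1,\ D_1D_2),\qquad (N_1N_2,\ D_1D_2),\qquad(N_1D_2,\ D_1N_2).$$
Let $q(t)$ count the divisions whose denominator contains a variable, and define the *rank*
$$r(t)=\deg_\xi N_t+\deg_\xi D_t+q(t).$$

All coefficients are non-negative, so the degrees are determined by those of the operands. A subtree never has larger degree sum or larger rank, and the degree sum is zero exactly when $t$ has no variable. Ranks add under products and quotients, with an extra $1$ for a quotient whose denominator contains a variable.

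**Lemma B.1.** *If $t$ is weighted, $t\sim w$, and $w$ has $\ell$ leaves, then $r(t)\le\ell^2+2\ell$.*

*Proof.* Restrict functions to the line $x_1=\dots=x_n=\xi$. Suppose that a member of $\Phi(w)$ is defined somewhere on this line. Then it is a quotient of polynomials of degree at most $\ell$. It is undefined at no more than $\ell^2$ points, since each of fewer than $\ell$ denominators contributes at most $\ell$ zeros.

It thus suffices to find a member of $\Phi(t)$ whose degrees in lowest terms are $\deg_\xi N_t$ and $\deg_\xi D_t$, and which is undefined at finitely many, but at least $q(t)$, points.

First, $D_t$ has no non-constant factor in $\mathbb Q[\xi]$, and neither does $N_t$ if $t$ has an offset. This follows by induction, because the derivative of $N_t$ with respect to an offset is $D_t$.

Next, $N_t$ and $D_t$ are coprime in $\mathbb Q[\xi,c]$. Polynomials belonging to different operands share no constants, so any common factor of them lies in $\mathbb Q[\xi]$. By the previous paragraph, a prime dividing some $D_i$, or dividing $N_2$ in a quotient, divides neither polynomial of the other operand. Coprimality now follows by induction from the three formulas.

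Hence, for constants that are algebraically independent over $\mathbb Q$, the numerator and denominator of each subtree keep their degrees and stay coprime. In particular, a subtree containing a variable defines a non-constant function of $\xi$.

Select one offset in each of the $q(t)$ denominators that contain a variable. These offsets are distinct. Give all other constants algebraically independent real values, and treat the selected denominators from the inside out.

The $j$-th denominator has the form $f_j(\xi)+c_j$, where $c_j$ is its selected offset and $f_j$ is an already determined, non-constant rational function. Choose $\xi_j\in\mathbb R$ transcendental over all numbers chosen so far, and set $c_j=-f_j(\xi_j)$. Then $c_j$ is also transcendental over those numbers.

At the end, all constants are algebraically independent. The resulting function has the required degrees and is defined outside a finite set. It is undefined at the distinct points $\xi_1,\dots,\xi_{q(t)}$. ∎

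**Lemma B.2.** *For each $K$, the weighted trees of rank at most $K$ in $n$ variables have only finitely many different families.*

*Proof.* Let $\bot$ be the nowhere defined function. A weighted tree without variables has family $\mathbb R$ or $\mathbb R\cup\{\bot\}$. So multiplying or dividing a tree that contains $\mathtt c$ by such a tree changes its family at most by adding $\bot$.

Delete all these steps. The resulting *reduced* tree is weighted and has the same rank. Since $\bot$ absorbs every operation, the original family is that of the reduced tree, possibly with $\bot$ added. It suffices to treat reduced trees, and we use induction on $K$.

A reduced tree is a sum of one or more *blocks*, each of which is a leaf, a product or a quotient. In a quotient, or in a product with variables in both operands, both operands have rank less than $K$. Any other product consists of a tree without variables and a monomial of degree at most $K$. Thus blocks have finitely many families.

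At most $K$ blocks contain a division. If there are at least two blocks, each contains $\mathtt c$. The family of a division-free block is then a set of polynomials of degree at most $K$ that is closed under scalar multiplication. The sum of $j$ copies of such a set equals its linear span once $j\ge\binom{n+K}{K}$.

Addition of families is commutative and associative. We may therefore bound the multiplicity of every block family, which leaves finitely many sums. ∎

*Proof of Lemma 4.6.* Let $w$ have $\ell$ leaves, and put $K=\ell^2+2\ell$. Assign one rejecting state to all trees that are not weighted or have rank above $K$. A tree containing such a subtree is itself of this kind.

The state of any other tree consists of its family, the three summands of its rank, whether it contains $\mathtt c$, and whether it has an offset. The state of a tree is determined by its root operator and the states of its operands. By Lemma B.2, there are finitely many states.

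Starting from the leaves, apply the four operators to representatives until no new state appears, comparing families by Lemma 3.2. This computes the automaton. Accept the states whose family is $\Phi(w)$. By Lemma B.1, every weighted tree equivalent to $w$ reaches one of them. ∎
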